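\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ex}{\mathrm{ExThD}}
\newcommand{\Td}{\mathrm{ThD}}
\newcommand{\Ld}{\mathrm{LDim}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}

\title{What Makes an Echo Chamber:\\ Three Obstructions to Online Learning with Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the replay setting of Dmitriev, Franck, Heinzler and Sanyal, an online learner may be shown labels produced by its own earlier hypotheses. The optimal mistake bound is governed by the Extended Threshold dimension $\Ex(\HC)$, which is a minimum over all possible first hypotheses. We ask what a class must contain if every first hypothesis is bad.

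There are exactly three obstructions: thresholds, singletons together with their complements, and \emph{punctured blocks}, the rules ``$x=i$ and $y\neq j$''. A class is learnable under replay if and only if it does not contain arbitrarily large copies of any of them. Quantitatively, $\Ex(\HC)\ge L$ forces an obstruction on $\Omega(\log L)$ points, and this is optimal. For Littlestone dimension $d$, excluding the last two obstructions at order $k$ gives $\Ex(\HC)\le k^{O(d)}$, and the order of this exponent is optimal too. Finally, we choose a first hypothesis in polynomial time so that the closure algorithm makes at most $4^{\Ex(\HC)+2}$ mistakes. Under the planted clique conjecture, the exponential loss is necessary.
\end{abstract}

\section{Introduction}

A deployed classifier labels data, and some of that data comes back as training material for its successors. Dmitriev, Franck, Heinzler and Sanyal~\cite{DFHS} modelled this loop by allowing the adversary in the mistake bound model~\cite{Lit} to replace a true label by the prediction of any earlier hypothesis of the learner. In their \emph{replay setting}, changing a prediction without proof is fatal, because both labels can be replayed from then on. The learner therefore has only one real decision to make, its first hypothesis $f$. After that it can do no better than the closure algorithm. The cost of the best $f$ is the \emph{Extended Threshold dimension} $\Ex(\HC)$.

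This dimension differs from the VC and Littlestone dimensions in an important way. When those are large, there is a specific object to point to, a shattered set or a shattered tree. When $\Ex(\HC)$ is large, we know only that each of the $2^{|\X|}$ first hypotheses fails for some reason of its own. Parameters of this form need not have any local explanation: a graph of large chromatic number can look like a tree around every vertex. This leads to the question of the present paper.
\begin{center}
\emph{Which subclasses must be present in a class that cannot be learned under replay?}
\end{center}

Two basic hard classes appear in~\cite{DFHS}: thresholds, and singletons together with their complements. They are not the whole answer. On pairs $(x,y)$, the rules ``$x=i$'' can be learned with one mistake by starting from $f\equiv0$, and the rules ``$y\ne j$'' by starting from $f\equiv1$. Their conjunctions, which we call \emph{punctured blocks}, admit no good starting point, although they contain neither of the two hard classes even on three points.

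Our main result is that the list is now complete (Theorem~\ref{thm:general}). Every class that is not learnable under replay, on any domain, contains arbitrarily large copies of one of these three. We determine the guaranteed size of the copy up to a constant factor. If the Littlestone dimension is bounded, the last two obstructions determine the mistake bound up to a polynomial (Theorem~\ref{thm:little}). These results also address the request in~\cite{DFHS} for a description of $\Ex$ on infinite classes. The existence of such a list is not automatic. If one minimises the VC dimension of the closure in place of its Threshold dimension, no list of this kind exists (Proposition~\ref{prop:nonlocal}).

When the obstructions are absent, one would like to find a good first hypothesis. An efficient method is given in~\cite{DFHS} for VC dimension one. We give a polynomial-time method for every explicitly given class, with a mistake bound that depends on $\Ex(\HC)$ alone, together with a conditional lower bound of the same exponential form (Theorem~\ref{thm:alg}).

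\medskip
\noindent\textbf{Paper Outline:} Table~\ref{tab} collects the bounds. Section~\ref{sec:three} sets up the problem and introduces the three obstructions. Section~\ref{sec:balanced} removes the minimum over $f$ by duality, and Sections~\ref{sec:main} and~\ref{sec:little} use this to find the obstructions. Section~\ref{sec:alg} treats computation, Section~\ref{sec:vc} the VC analogue, and Section~\ref{sec:disc} open problems. Full proofs are in the appendices.

\subsection{Related Work}

\noindent\textbf{Learning with Replay} was introduced in~\cite{DFHS} and carried over to language generation in~\cite{RVS}. Manurangsi~\cite{Man} studies the complexity of computing the Threshold and Extended Threshold dimensions. The task in Theorem~\ref{thm:alg} is to output a good first hypothesis, which does not require estimating the dimension.

\smallskip
\noindent\textbf{Eluder Dimension and Star Number}~\cite{RV,HY} describe the situation for a \emph{fixed} base function. Li, Kamath, Foster and Srebro~\cite{LKFS} used Ramsey's theorem to show that a long eluder sequence contains a star or a threshold pattern, and proved that the exponential loss is necessary. We use their Ramsey step. Hanneke~\cite{Han} identified centred star numbers with VC dimensions of intersection closures and studied the minimum over centres. Relatedly, every large class contains singletons, co-singletons or thresholds~\cite{BB}; see~\cite{Hon,SST} for recent quantitative versions. These theorems do not decide learnability under replay, since singletons and co-singletons are each learnable. The issue here is whether \emph{one} base function can accommodate all the stars of a class.

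\smallskip
\noindent\textbf{Generalised Split Graphs} supply the closest precedent. Chudnovsky and Seymour~\cite{CS} (see also~\cite{CSS}) proved that a graph excluding, as induced subgraphs, a disjoint union of cliques and a complete multipartite graph splits into a part with no large clique and a part with no large stable set. Punctured blocks and their complements correspond to these two graphs. A graph, however, is symmetric and has one neighbourhood per vertex, whereas a point may use a different hypothesis in every star that contains it. Our duality argument handles this, and two further obstructions appear.

\section{Technical Introduction via Three Classes}\label{sec:three}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Assumption} & \textbf{Upper bound} & \textbf{Worst-case lower bound} & \\
\midrule
No obstruction on more than $n$ points & $2^{O(n)}$ & $2^{\Omega(n)}$ & Thm~\ref{thm:general}\\
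No obstruction of order $k$ & $2^{O(k\log k)}$ & $2^{\Omega(k)}$ & Thm~\ref{thm:general}\\
$\Ld\le d$, no $\sD_k$ and no $\sP_k$ & $k^{O(d)}$ & $k^{\Omega(d)}$ for $k\ge d^2$ & Thm~\ref{thm:little}\\
$\Ex\le L$, polynomial time & $4^{L+2}$ & $2^{\Omega(L)}$ under planted clique & Thm~\ref{thm:alg}\\
\bottomrule
\end{tabular}
\caption{Mistake bounds for deterministic learners against an adaptive replay adversary.}\label{tab}
\end{table}

\noindent\textbf{Notation.} Logarithms are binary and $[N]=\{1,\dots,N\}$. A class is a non-empty set $\HC\subseteq 2^{\X}$ of binary functions, which we identify with subsets of $\X$. Following~\cite{DFHS}, $\HC^f=\{h\oplus f:h\in\HC\}$ is the $f$-representation of $\HC$, and $\overline{\HC}$ consists of all intersections of non-empty subfamilies of $\HC$. The Threshold dimension $\Td(\HC)$ is the supremum of the $r$ for which some $x_1,\dots,x_r\in\X$ and $h_0,\dots,h_r\in\HC$ satisfy $h_i(x_j)=\I\{j\le i\}$. We write $\Ld$ for the Littlestone dimension.

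\subsection{Problem Setting}

\begin{defn}[Replay setting,~\cite{DFHS}]
In round $t\in[T]$ the learner outputs $\hat h_t\in2^\X$. The adversary then reveals $(x_t,y_t)$, where $y_t$ equals $f^*(x_t)$ for the unknown target $f^*\in\HC$, or $\hat h_i(x_t)$ for some $i<t$. The round is a mistake if $y_t=f^*(x_t)\ne\hat h_t(x_t)$. We call $\HC$ \emph{learnable under replay} if some deterministic learner has a mistake bound independent of $T$.
\end{defn}

Set $\Ex_f(\HC)=\Td(\overline{\HC^f})$, so that $\Ex(\HC)=\min_f\Ex_f(\HC)$. We use the main theorem of~\cite{DFHS} for adaptive adversaries, in the form for fixed $f$ that its proof gives.

\begin{fact}[\cite{DFHS}]\label{fact}
The closure algorithm with representation $f$ makes at most $\Ex_f(\HC)$ mistakes and takes time polynomial in $|\X|$ and $|\HC|$ per round. Any deterministic learner with $\hat h_1=f$ can be forced to make $\Omega(\min\{T,\Ex_f(\HC)\})$ mistakes. Hence $\HC$ is learnable under replay if and only if $\Ex(\HC)<\infty$.
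\end{fact}

It is convenient to describe $\Ex_f$ without closures.

\begin{defn}[Triangles and stars]
Let $b\in\{0,1\}$. A sequence $(x_1,g_1),\dots,(x_r,g_r)$ in $\X\times\HC$ is a \emph{$b$-triangle} if $g_i(x_i)=1-b$ and $g_i(x_j)=b$ for all $j<i$. It is a \emph{$b$-star} if also $g_i(x_j)=b$ for all $j>i$. For $Y\subseteq\X$, let $\tau_b(Y)$ be the supremum of the lengths of $b$-triangles with points in $Y$.
\end{defn}

The points of a triangle are distinct, as are its hypotheses, and every subsequence of a triangle is a triangle. Triangles are eluder sequences with a constant base function, also called semi-ladders, and the next lemma is a routine translation (cf.~\cite{Han,Man}).

\begin{lem}\label{lem:tri}
For $f\in2^\X$ put $a_b=\tau_b(f^{-1}(1-b))$. Then $\max\{a_0,a_1\}-1\le\Ex_f(\HC)\le a_0+a_1$.
\end{lem}
\begin{proof}
Let $x_1,\dots,x_r$ and $h_0,\dots,h_r$ witness $\Td(\overline{\HC^f})\ge r$. Since $h_{i-1}$ is an intersection containing $x_1,\dots,x_{i-1}$ but not $x_i$, some $g_i\in\HC$ differs from $f$ on $x_1,\dots,x_{i-1}$ and agrees with $f$ at $x_i$. The pairs $(x_i,g_i)$ with $f(x_i)=1-b$ form a $b$-triangle, so $r\le a_0+a_1$. Conversely, given a $b$-triangle of length $r$ in $f^{-1}(1-b)$, the points $x_1,\dots,x_{r-1}$ and the sets $h_i=\bigcap_{j>i}(g_j\oplus f)$, $0\le i<r$, witness $\Ex_f(\HC)\ge r-1$.
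\end{proof}

\subsection{The Obstructions}

\begin{defn}[Obstructions]
For $k\ge2$, the \emph{obstructions of order $k$} are the following classes.
\begin{itemize}
\item \emph{Thresholds} $\sT_k$ on $[k]$: the sets $\emptyset,[1],\dots,[k]$.
\item The \emph{double star} $\sD_k$ on $[k]$: the sets $\{i\}$ and $[k]\setminus\{i\}$ for $i\in[k]$.
\item \emph{Punctured blocks} $\sP_k$ on $[k]^2$: the sets $\{i\}\times([k]\setminus\{j\})$ for $i,j\in[k]$. The sets $\{i\}\times[k]$ are the \emph{blocks}.
\end{itemize}
We say that $\HC$ \emph{contains} $\mathcal G\subseteq2^Y$ if there are an injection $\phi:Y\to\X$ and a single bit $c$ such that $\{g\oplus c:g\in\mathcal G\}\subseteq\{h\circ\phi:h\in\HC\}$.
\end{defn}

The bit $c$ matters only for $\sP_k$, since the other two classes are isomorphic to their complements. Each obstruction contains those of smaller order in its own family.

\begin{prop}\label{prop:three}
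If $\HC$ contains an obstruction of order $k$, then $\Ex(\HC)\ge k/2-1$. Moreover, no member of one of the three families contains the member of order $4$ of another.
\end{prop}
\begin{proof}
Complementing a class does not change $\Ex$, so assume $c=0$, and fix $f$. The $k$ points of $\sT_k$ or $\sD_k$ carry both a $0$-triangle and a $1$-triangle, and $f$ is constant on at least half of them. In $\sP_k$, either $f$ vanishes on a whole block, which carries a $1$-star, or every block has a point with $f=1$, and these $k$ points carry a $0$-star. Lemma~\ref{lem:tri} gives the bound.

Thresholds have VC dimension one, while $\sD_4$ and $\sP_4$ shatter two points. Every member of $\sD_k$ takes some value at most once, which fails for $\sT_4$ and $\sP_4$. Finally, take three points of $\sP_k$. If they share a block, no trace on them is a singleton. If they do not, some two of them lie in no common hypothesis. So $\sP_k$ contains neither $\sT_3$ nor $\sD_3$.
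\end{proof}

\section{Obstructions for General Classes}

\subsection{Balanced Systems}\label{sec:balanced}

A long $1$-triangle requires $f$ to be $1$ on almost all of its points, and a long $0$-triangle requires the opposite. The following object is a family of such requirements in direct conflict.

\begin{defn}[Balanced system]
Let $E$ be a finite non-empty index set with a triple $(x_e,g^0_e,g^1_e)\in\X\times\HC\times\HC$ for each $e\in E$. Different indices may carry the same point. Call $Z\subseteq E$ a $b$-triangle (or $b$-star) if the pairs $(x_e,g_e^b)$, $e\in Z$, can be listed as one. Then $E$ is a \emph{balanced system of width $w$} if, for each $b\in\{0,1\}$, it can be partitioned into at most $|E|/w$ $b$-triangles.
\end{defn}

By the pigeonhole principle, for each $b$,
\begin{equation}\label{eq:dense}
\text{every $F\subseteq E$ contains a $b$-triangle of length at least $w|F|/|E|$.}
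\end{equation}

\begin{lem}[Duality]\label{lem:dual}
If $\Ex(\HC)\ge L\ge1$, then $\HC$ has a balanced system of width $L/2$. If $\HC$ has a balanced system of width $w$, then $\Ex(\HC)\ge w/2-1$.
\end{lem}

The proof, in Appendix~\ref{app:dual}, rounds a random first hypothesis at a loss of a factor two and applies the minimax theorem. Property~\eqref{eq:dense} is what makes the system useful: it passes to every subset of non-negligible density, so we can discard indices freely.

\subsection{The Three Obstructions Suffice}\label{sec:main}

\begin{thm}[General Classes]\label{thm:general}
There is an absolute constant $C$ such that, for all $m,k\ge2$, every class $\HC$ containing none of $\sT_m,\sD_m,\sP_k$ satisfies
\[
\Ex(\HC)\le 2^{C\left(m+\min\{k^2,\;k+m\log k\}\right)}.
\]
In particular, for large $L$, a class with $\Ex(\HC)\ge L$ contains an obstruction on $\Omega(\log L)$ points, and one of order $\Omega(\log L/\log\log L)$. Furthermore, for every $L\ge2$ there is a class with $\Ex(\HC)\ge L$ in which every obstruction has $O(\log L)$ points.
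\end{thm}

\begin{proof}[Proof sketch]
(Full proof in Appendices~\ref{app:general} and~\ref{app:lower}.) In a balanced system, classify each pair $z,e$ by the four bits $g^b_z(x_e),g^b_e(x_z)$. An asymmetric pair fits into a threshold. A pair on which the $g^0$'s vanish and the $g^1$'s equal one fits into a double star. Any other pair fits into two different blocks of punctured blocks. We repeatedly take the most frequent kind and extend the corresponding obstruction, by one index in the first two cases and by a whole star, found through~\eqref{eq:dense}, in the third.
\end{proof}

Together with Fact~\ref{fact} and Proposition~\ref{prop:three}, this answers our question.

\begin{cor}
A class is learnable under replay if and only if, for some $k$, it contains none of $\sT_k$, $\sD_k$ and $\sP_k$. None of the three families can be omitted.
\end{cor}

In VC dimension one only thresholds can be large, in agreement with the treatment of that case in~\cite{DFHS}. In VC dimension two, punctured blocks are the only further obstruction, since $\sD_4$ shatters three points.

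\subsection{Littlestone Classes}\label{sec:little}

For a class that is easy in ordinary online learning, the price of replay is polynomially related to the largest double star or punctured blocks in it.

\begin{thm}[Littlestone Classes]\label{thm:little}
Let $k\ge2$. If $\Ld(\HC)\le d$ and $\HC$ contains neither $\sD_k$ nor $\sP_k$, then
\[
\Ex(\HC)<(2k)^{12d+5}.
\]
Furthermore, for all sufficiently large $d$ and all $k\ge d^2$, some such class has $\Ex(\HC)\ge k^{\Omega(d)}$.
\end{thm}

\begin{proof}[Proof sketch]
(Full proof in Appendices~\ref{app:little} and~\ref{app:lower}.) As in stable regularity~\cite{MS}, we pass to a $k^{-O(d)}$ fraction of a balanced system on which almost all pairs are of the same symmetric kind. Then $k$ random indices give $\sD_k$, or $k$ random stars give $\sP_k$.
\end{proof}

\subsection{Finding a Representation Efficiently}\label{sec:alg}

Here $\HC$ is finite and is given as a $0/1$ matrix. We use the planted clique conjecture~\cite{Jer,Kuc} in the following form: no randomised polynomial-time algorithm distinguishes, with advantage bounded away from zero, $G(n,1/2)$ from $G(n,1/2)$ with a clique added on $\lceil n^{1/3}\rceil$ random vertices.

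\begin{thm}[Efficient Learners]\label{thm:alg}
A deterministic polynomial-time algorithm finds, for every finite $\HC$, a representation $f$ with
\[
\Ex_f(\HC)\le4^{\Ex(\HC)+2}.
\]
Furthermore, under the planted clique conjecture there is $c>0$ such that no randomised polynomial-time algorithm finds, for every $\HC$ and with probability at least $2/3$, an $f$ with $\Ex_f(\HC)=O(2^{c\,\Ex(\HC)})$.
\end{thm}

By Fact~\ref{fact}, both statements carry over to the mistake bounds of deterministic polynomial-time learners.

\begin{proof}[Proof sketch]
(Full proof in Appendix~\ref{app:alg}.) Separate the points by any decision tree whose queries are hypotheses. Only the triangles that run along a path of this tree need to be controlled, and dynamic programming does so optimally. The resulting $f$ differs from an optimal one on few points, much as two sparse--dense partitions of a graph differ on few vertices~\cite{FHKM}. For the lower bound, we spread copies of a planted clique over the domain, so that any good $f$ reveals whether the graph was complemented.
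\end{proof}

\subsection{Note on Threshold vs.\ VC Dimension of the Closure}\label{sec:vc}

The parameter $\mathrm{ExVC}(\HC)=\min_f\VC(\overline{\HC^f})$ is, up to conventions, the minimum star number of~\cite{Han}. The same VC dimension appears in the stochastic upper bound of~\cite{DFHS}. Its definition is parallel to that of $\Ex$, but it can be large for no local reason.

\begin{prop}\label{prop:nonlocal}
For all $n,L\ge1$ there is a finite class with $\mathrm{ExVC}(\HC)\ge L$ whose restriction to any set of at most $n$ points has $\mathrm{ExVC}\le6$.
\end{prop}

The proof, in Appendix~\ref{app:nonlocal}, uses large girth in the manner of~\cite{CSS}.

\section{Discussion and Open Problems}\label{sec:disc}

Learnability under replay is defined through a choice of label at every point of the domain, yet it fails only for three local reasons. Thresholds already prevent ordinary online learning. The double star and punctured blocks account for everything that replay adds.

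\medskip
\noindent\textbf{Open questions} Theorem~\ref{thm:general} is tight when obstructions are measured by their number of points. Measured by order, it leaves a gap between $2^{\Omega(k)}$ and $2^{O(k\log k)}$. We also do not know whether bounded VC dimension is enough to make $\Ex$ polynomial in the order of the largest obstruction, or whether the lower bound in Theorem~\ref{thm:alg} follows from a worst-case assumption.

\medskip
\noindent\textbf{Extensions} One can ask for finitely many mistakes in each infinite game, with no uniform bound. Large finite obstructions do not rule this out, so that version needs its own list of infinite ones.

\appendix

\section{Appendix: Obstructions}

In each obstruction, any two points are separated by some hypothesis. So whenever we exhibit the required pattern of values, the points used are automatically distinct.

\subsection{Balanced Systems}\label{app:dual}

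\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Suppose $\Ex(\HC)\ge L$. By Lemma~\ref{lem:tri}, for every $f$ there are finite sets $S_b\subseteq f^{-1}(1-b)$, each the point set of a $b$-triangle, with $|S_0|+|S_1|\ge L$. Each pair $(S_0,S_1)$ serves an open set of $f$'s in the compact space $2^\X$. Hence all these pairs can be taken inside one finite set $Y\subseteq\X$.

Consider the finite zero-sum game in which the minimiser picks $f\in2^Y$, the maximiser picks point sets $S_0,S_1\subseteq Y$ of a $0$-triangle and a $1$-triangle (possibly empty), and the payoff is
\[
|S_0\cap f^{-1}(1)|+|S_1\cap f^{-1}(0)|.
\]
Given a random $f$, let $\tilde f(x)$ be a most likely value of $f(x)$, and let the maximiser play the pair that serves $\tilde f$. Each of its points contributes with probability at least $1/2$. So the value of the game is at least $L/2$.

The payoffs are integers, so the maximiser has a rational optimal strategy. Write it as the uniform distribution on a list $(S_0^i,S_1^i)_{i\in[n]}$, and fix a $b$-triangle on each $S^i_b$. Let $n_b(x)=|\{i:x\in S_b^i\}|$. The minimiser's best reply is chosen point by point, which gives
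\[
\sum_{x\in Y}\min\{n_0(x),n_1(x)\}\ge nL/2.
\]
For each $x$, create $\min\{n_0(x),n_1(x)\}$ indices $e$ with $x_e=x$, and let $E$ be the set of all indices created. For each $b$, assign the indices of $x$ to distinct $i$ with $x\in S_b^i$, and let $g_e^b$ be the hypothesis paired with $x$ in that triangle. The indices assigned to one $i$ form a subsequence of a $b$-triangle. Thus $E$ is partitioned into at most $n\le|E|/(L/2)$ $b$-triangles.

Conversely, given a balanced system and any $f$, there is $b$ such that $f(x_e)=1-b$ for at least half of the indices. Apply~\eqref{eq:dense} and Lemma~\ref{lem:tri}.
\end{proof}

\subsection{General Classes}\label{app:general}

In this subsection $\HC$ does not contain $\sT_m$, and $E$ is a balanced system of width $w$. The first lemma is the Ramsey step of~\cite{LKFS}.

\begin{lem}\label{lem:ramsey}
Every $b$-triangle of length at least $2^{s+m}$ contains a $b$-star of length $s$.
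\end{lem}
\begin{proof}
Colour each pair $i<j$ by $g_i(x_j)$. The Ramsey number $R(s,m+1)$ is at most $2^{s+m}$. So either $s$ indices have all pairs coloured $b$, which is a star, or $m+1$ indices have all pairs coloured $1-b$. In the second case $g_i(x_j)=b$ exactly when $j<i$, and these $m+1$ hypotheses give $\sT_m$ on the first $m$ of their points.
\end{proof}

For $F\subseteq E$ and $z\in F$, define
\[
N_b(z)=\{e\in F: g_z^b(x_e)=g_e^b(x_z)=1-b\}.
\]

\begin{lem}\label{lem:block}
There are $M\ge1$ and $\beta\in(0,1)$, depending only on $m$ and $k$, with
\[
\log M+k\log(1/\beta)=O\big(m+\min\{k^2,k+m\log k\}\big)
\]
and the following property. If $Z\subseteq F$ is a $b$-triangle with $|Z|\ge M$, and $|N_b(z)|\ge|F|/14$ for all $z\in Z$, then $Z$ contains a $b$-star $Z'$ of length $k$ with $|\bigcap_{z\in Z'}N_b(z)|\ge\beta|F|$.
\end{lem}
\begin{proof}
We give two valid choices of $(M,\beta)$ and take the better one.

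\emph{First choice.} Let $s=28k$, $M=2^{s+m}$ and $\beta=2^{-s}/28$. By Lemma~\ref{lem:ramsey}, $Z$ contains a $b$-star of length $s$. A uniform $e\in F$ lies, on average, in $N_b(z)$ for at least $2k$ of its $s$ members. It therefore does so for at least $k$ of them with probability at least $k/s=1/28$. One of the at most $2^s$ subsets of size $k$ serves a $2^{-s}$ fraction of these $e$.

\emph{Second choice.} Consider the two families of functions on $F$
\[
\{e\mapsto g_z^b(x_e):z\in Z\}\qquad\text{and}\qquad\{e\mapsto g_e^b(x_z):z\in Z\}.
\]
Both have VC dimension at most $m$, since shattering $m+1$ indices in either would give $\sT_m$. By Haussler's packing bound~\cite{Hau}, a family of VC dimension at most $m$ is covered by $(30/\varepsilon)^m$ balls of radius $\varepsilon$ in normalised Hamming distance. Take $\varepsilon=1/(112k)$. Then $Z$ splits into at most $K=(30/\varepsilon)^{2m}$ groups, with $|N_b(z)\triangle N_b(z')|\le4\varepsilon|F|$ inside each group. Let $M=K2^{k+m}$. By Lemma~\ref{lem:ramsey}, some group contains a $b$-star $Z'$ of length $k$, and
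\[
\Big|\bigcap_{z\in Z'}N_b(z)\Big|\ge\Big(\frac1{14}-4k\varepsilon\Big)|F|=\frac{|F|}{28}.
\]
So $\beta=1/28$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, upper bound]
Let $\alpha=7^{-5m}\beta^{2k}$. We show that $w\ge14M/\alpha$ produces $\sT_m$, $\sD_m$ or $\sP_k$. Lemma~\ref{lem:dual} then gives $\Ex(\HC)<28M/\alpha$, which is the stated bound. The two consequences follow by taking $m=k^2$ and $m=k$.

Every ordered pair $(z,e)\in E\times E$ has at least one of the following seven types, where $b,c\in\{0,1\}$:
\begin{align*}
(\sT,b,c):&\quad g_z^b(x_e)=c\ \text{ and }\ g_e^b(x_z)=1-c;\\
(\sD):&\quad g_z^0(x_e)=g_e^0(x_z)=0\ \text{ and }\ g_z^1(x_e)=g_e^1(x_z)=1;\\
(\sP,b):&\quad g_z^b(x_e)=g_e^b(x_z)=1-b.
\end{align*}
Start with $F=E$. In each step, pick a type held by at least $1/7$ of the pairs in $F\times F$.
\begin{itemize}
\item If the type is $(\sT,b,c)$ or $(\sD)$, some $z\in F$ forms a pair $(z,e)$ of this type with at least $|F|/7$ indices $e\in F$. Record $z$, and replace $F$ by the set of these $e$.
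\item If the type is $(\sP,b)$, then at least $|F|/14$ indices $z\in F$ have $|N_b(z)|\ge|F|/14$. Provided $|F|\ge\alpha|E|$, by~\eqref{eq:dense} they include a $b$-triangle of length at least $w\alpha/14\ge M$. Record the star $Z'$ from Lemma~\ref{lem:block}, and replace $F$ by $\bigcap_{z\in Z'}N_b(z)$.
\end{itemize}
Stop when some type $(\sT,b,c)$ has been used $m+1$ times, or $(\sD)$ has been used $m$ times, or some $(\sP,b)$ has been used $k$ times. Until then there have been at most $5m$ steps of the first kind and $2k$ of the second. Hence $|F|\ge\alpha|E|$, and the next step can be made. If $z$ is recorded in some step and $e$ in a later one, then $(z,e)$ has the type of the earlier step.

\emph{Thresholds.} Suppose $z_0,\dots,z_m$ were recorded, in this order, with type $(\sT,b,c)$. Then $g^b_{z_i}(x_{z_j})$ equals $1-c$ for $j<i$, equals $c$ for $j>i$, and equals $1-b$ for $j=i$. Deleting the point $x_{z_0}$ if $b=c$, and the point $x_{z_m}$ otherwise, leaves a copy of $\sT_m$.

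\emph{Double star.} The $m$ indices recorded with type $(\sD)$ form both a $0$-star and a $1$-star, which gives $\sD_m$.

\emph{Punctured blocks.} Take the $k$ stars recorded with type $(\sP,b)$. For $z$ in one of them, $g_z^b$ equals $b$ on the other points of that star, and $1-b$ at $x_z$ and on the points of all the other stars. This is $\sP_k$ if $b=1$, and its complement if $b=0$.
\end{proof}

\subsection{Littlestone Classes}\label{app:little}

In this subsection $\Ld(\HC)\le d$, and $E$ is a balanced system of width $w$. The first lemma is the splitting argument of Malliaris and Shelah~\cite{MS}.

\begin{lem}\label{lem:good}
Let $Z\subseteq E$ be non-empty and $0<\varepsilon<1/2$. There are $F\subseteq Z$ with $|F|\ge\varepsilon^{2d}|Z|$ and $\bar g^0,\bar g^1\in2^\X$ such that, for every $x\in\X$ and each $b$, fewer than $\varepsilon|F|$ indices $e\in F$ have $g_e^b(x)\ne\bar g^b(x)$.
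\end{lem}
\begin{proof}
Start with $F=Z$. Suppose that, for some $x$ and $b$, each value of $g_e^b(x)$ occurs for at least $\varepsilon|F|$ indices. On one of these two parts, the Littlestone dimension of $\{g_e^b\}$ is smaller than on $F$. Replace $F$ by that part. The sum $\sum_b\Ld(\{g_e^b:e\in F\})$ lies in $[0,2d]$ and drops each time, so there are at most $2d$ replacements. At the end, let $\bar g^b$ be the pointwise majority.
\end{proof}

\begin{lem}\label{lem:star}
Every $b$-triangle $Z\subseteq E$ with $|Z|\ge(2k^2)^{2d+1}$ contains a $b$-star of length $k$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:good} with parameter $\delta=1/(2k^2)$ to obtain $F\subseteq Z$ with $|F|\ge1/\delta$. If $z\in F$ has at least $\delta|F|$ successors in the triangle $F$, then $\bar g^b(x_z)=b$. This covers all but at most $\delta|F|+1\le2\delta|F|$ indices. Draw $z_1,\dots,z_k$ independently and uniformly from $F$. With probability at least $1-2k\delta-k(k-1)\delta>0$, we have $g^b_{z_i}(x_{z_j})=\bar g^b(x_{z_j})=b$ for all $i\ne j$. Since $g_z^b(x_z)=1-b$ always, the $z_i$ are then distinct and form a $b$-star.
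\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:little}, upper bound]
Let $\varepsilon=1/(16k^4)$ and $M=(2k^2)^{2d+1}$. Then
\[
16M\varepsilon^{-2d}=32k^2(32k^6)^{2d}\le(2k)^{12d+5}.
\]
If the bound fails, Lemma~\ref{lem:dual} gives a balanced system $E$ of width $w\ge8M\varepsilon^{-2d}$. Apply Lemma~\ref{lem:good} to $E$. Let $G$ consist of at least a quarter of the resulting set $F$, chosen so that $(\bar g^0(x_z),\bar g^1(x_z))$ has the same value $(c_0,c_1)$ for all $z\in G$. For each $z\in G$ and each $b$,
\begin{equation}\label{eq:hom}
|\{e\in G:g_e^b(x_z)\ne c_b\}|<4\varepsilon|G|.
\end{equation}

\emph{First case: $(c_0,c_1)=(0,1)$.} Draw $k$ indices independently and uniformly from $G$. By~\eqref{eq:hom}, they form both a $0$-star and a $1$-star with probability at least $1-8\varepsilon k^2>0$. So $\HC$ contains $\sD_k$.

\emph{Second case: $c_b=1-b$ for some $b$.} A subset of $G$ with at least $|G|/2\ge\varepsilon^{2d}|E|/8$ elements contains a $b$-triangle of length $M$ by~\eqref{eq:dense}, and hence a $b$-star of length $k$ by Lemma~\ref{lem:star}. Removing stars greedily, we find disjoint $b$-stars of length $k$ whose union $G'$ has more than $|G|/2$ elements. By~\eqref{eq:hom}, less than an $8\varepsilon$ fraction of the pairs $(e,z)\in G'\times G'$ have $g_e^b(x_z)=b$.

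Draw $Z_1,\dots,Z_k$ independently and uniformly from these stars. The expected number of such pairs in $Z_i\times Z_j$, summed over $i\ne j$, is less than $8\varepsilon k^4<1$. For some draw there are none, and then $Z_1,\dots,Z_k$ are the blocks of a copy of $\sP_k$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

Both lower bounds come from one random class, modelled on the probabilistic lower bound for Ramsey numbers (compare~\cite{LKFS}). Fix $N\ge2$ and $p\in(0,1/2]$. For $a\in[N]$, define $u_a\in2^{[N]}$ by $u_a(x)=1$ for $x<a$ and $u_a(a)=0$. The values $u_a(x)$ with $x>a$ are independent, each equal to $0$ with probability $p$. Let
\[
U=\{u_a:a\in[N]\},\qquad \HC=U\cup\{1-u:u\in U\}.
\]
The whole domain carries a $1$-triangle and a $0$-triangle, so $\Ex(\HC)\ge N/2-1$. Let $r$ and $s$ be the least positive integers with $N^2p^{r-1}\le1/4$ and $N^2(1-p)^{(s-1)/2}\le1/4$.

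\begin{lem}\label{lem:random}
With probability at least $1/2$, we have $\Ld(\HC)<4r$ and $\Td(\HC)<4r$, and every star in $\HC$ is shorter than $2\max\{2r,s\}$.
\end{lem}
\begin{proof}
If $r$ given members of $U$ vanish on $r$ given points, then at least $r(r-1)$ random values are $0$. So $U$ has an $r\times r$ zero submatrix with probability at most $(N^2p^{r-1})^r\le1/4$.

In a $1$-star $(x_i,u_{a_i})_{i\in[s]}$ we have $x_i\ge a_i$ for all $i$. Whenever $a_i<a_j$, the value $u_{a_i}(x_j)$ is therefore random, and it must be $1$. So $U$ has a $1$-star of length $s$ with probability at most $N^{2s}(1-p)^{s(s-1)/2}\le1/4$.

Assume that neither event occurs. Then $U$ has no $0$-triangle of length $2r$, since its last $r$ hypotheses would vanish on its first $r$ points. At least half of the hypotheses of any star in $\HC$ lie in $U$ or have their complements in $U$, which gives the bound on stars.

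The all-zero branch of a shattered tree is a $0$-triangle, so $\Ld(U)<2r$. Running an optimal online learner for $U$ until it exceeds its mistake bound, and then one for the complements, shows that $\Ld(\HC)\le2\Ld(U)+1<4r$.

Finally, a copy of $\sT_{4r}$ in $\HC$ would give $2r$ members of $U$ whose traces form a strict chain. The $r$ smallest would vanish on $r$ common points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:little}, lower bound]
Take $p=k^{-1/4}$ and $N=\lfloor k^{d/64}\rfloor$. For large $d$ and $k\ge d^2$, we have $r\le d/8+3$, so $4r\le d\le k$. Also $s=O(k^{1/4}d\log k)\le k/2$. Both $\sD_k$ and $\sP_k$ contain stars of length $k$, so Lemma~\ref{lem:random} gives the required class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, lower bound]
Take $p=1/2$ and $N=2L+2$. Then $r,s=O(\log N)$, and Lemma~\ref{lem:random} deals with thresholds and double stars. It remains to show that $\HC$ contains $\sP_k$ with probability at most $1/4$ when $(k-1)^2\ge4\log N+6$. Since $\HC$ is closed under complements, we need only consider uncomplemented copies.

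A candidate copy is specified by $k^2$ points and $k^2$ hypotheses of the form $u_a$ or $1-u_a$, so there are at most $(2N^2)^{k^2}$ candidates. No two members of $\sP_k$ are equal or complementary, so the indices $a$ must be distinct. Number the blocks in increasing order of their second smallest points, and consider a hypothesis of block $i$ with index $a$. If the candidate is a copy with positive probability, then at least $(k-1)(k-i)$ of its points exceed $a$:
\begin{itemize}
\item If the hypothesis is $u_a$, it equals $1$ below $a$. So at most $k-1$ points lie below $a$, and at least $k^2-k$ lie above it.
\item If it is $1-u_a$, it vanishes below $a$. It equals $1$ on one of the two smallest points of block $i$, so $a$ is at most the second smallest. Each later block then has $k-1$ points above $a$.
\end{itemize}
Summing over all hypotheses, the candidate prescribes at least $k^2(k-1)^2/2$ independent fair bits. The probability that some copy exists is at most $\big(2N^2\,2^{-(k-1)^2/2}\big)^{k^2}\le1/4$.
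\end{proof}

\subsection{VC Dimension of the Closure}\label{app:nonlocal}

\begin{proof}[Proof of Proposition~\ref{prop:nonlocal}]
Arguing as in Lemma~\ref{lem:tri}, if $\overline{\HC^f}$ shatters $S$, then $S\cap f^{-1}(1-b)$ carries a $b$-star for each $b$. Conversely, if $f^{-1}(1-b)$ carries a $b$-star of length $L+1$, then $\overline{\HC^f}$ shatters any $L$ of its points.

Take a finite $2(L+1)$-regular bipartite graph of girth greater than $n$, for example the bipartite double cover of a graph from~\cite{ES}. Order its two sides $V_0,V_1$ linearly. Let $\X$ be its edge set, and let $v_b(x)\in V_b$ be the endpoints of the edge $x$. The class consists of the functions $g_x^b$, for $x\in\X$ and $b\in\{0,1\}$, defined by
\[
g_x^b(y)=b\iff v_b(y)\le v_b(x)\text{ and }y\ne x.
\]
The edges at a vertex of $V_b$ carry a $b$-star. Any $f$ takes some value $1-b$ on at least half of the edges, hence on $L+1$ edges at some vertex of $V_b$. So $\mathrm{ExVC}(\HC)\ge L$.

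A set $Y$ of at most $n$ edges is a forest. Root its components, and put $f(y)=1-b$ if the endpoint of $y$ farther from the root lies in $V_b$. The edges of $Y_b=Y\cap f^{-1}(1-b)$ have distinct endpoints in $V_b$. Consider a $b$-star in $Y_b$, and note that its hypotheses have pairwise incomparable traces.

The traces on $Y_b$ of the functions $g_x^b$ are nested, so the star uses at most one of them. Functions $g_x^{1-b}$ with different $v_{1-b}(x)$ are nested too. If $x\ne x'$ share this endpoint, then $x'$ is the only point where $g_x^{1-b}=1-b$ and $g_{x'}^{1-b}=b$. If the star used $g_x^{1-b},g_{x'}^{1-b},g_{x''}^{1-b}$, the point paired with the first would thus equal both $x'$ and $x''$. So the star has length at most $3$, and $\mathrm{ExVC}(\HC|_Y)\le6$.
\end{proof}

\section{Appendix: Efficient Learners}\label{app:alg}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, algorithm]
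Let $L=\Ex(\HC)$ be attained by $f_0$. By Lemma~\ref{lem:tri}, $\tau_b(f_0^{-1}(1-b))\le L+1$ for each $b$, and this is all we use about $f_0$. From each group of points with identical columns we keep one representative, and we give the whole group its $f$-value. A triangle meets each group at most once, so this does not change the quantities $\tau_b(f^{-1}(1-b))$. We may thus assume that all columns are distinct.

\emph{The tree.} Build a binary tree whose nodes are subsets of $\X$, with root $\X$. At a node $v$ with at least two points, choose $h_v\in\HC$ that is not constant on $v$, and give $v$ the children $v_b=\{x\in v:h_v(x)=b\}$. For $Z\subseteq\X$ and a node $u$, let
\[
\rho_b(u,Z)=\max_{x\in Z\cap u}\big|\{\text{internal nodes }v\subseteq u:\ x\in v_b\text{ and }Z\cap v_{1-b}\ne\emptyset\}\big|,
\]
with value $-\infty$ if $Z\cap u=\emptyset$. Write $\rho_b(Z)=\rho_b(\X,Z)$. This quantity is monotone in $Z$, and
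\begin{equation}\label{eq:rho}
\rho_b(Z)\le\tau_b(Z),\qquad |Z|\le2^{\rho_0(Z)+\rho_1(Z)}.
\end{equation}
For the first inequality, list the nodes counted for some $x$ from the bottom up, and pair each $h_v$ with a point of $Z\cap v_{1-b}$. The points chosen at lower nodes lie in $v_b$, so this is a $b$-triangle. For the second, each path in the subtree spanned by $Z$ has at most $\rho_0(Z)+\rho_1(Z)$ branching nodes.

\emph{The algorithm.} Output an $f$ minimising $\max_b\rho_b(f^{-1}(1-b))$. If $Z$ meets both children of $u$, then
\[
\rho_b(u,Z)=\max\{\rho_b(u_b,Z)+1,\ \rho_b(u_{1-b},Z)\},
\]
and otherwise the same holds without the $+1$. So the pair $\big(\rho_b(u,f^{-1}(1-b))\big)_{b\in\{0,1\}}$ is determined by the corresponding pairs at the two children. It takes at most $(|\X|+1)^2$ values. Computing all achievable pairs from the leaves upwards, with one $f$ for each, takes polynomial time.

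\emph{Analysis.} Comparing with $f_0$ and using~\eqref{eq:rho}, the minimum is at most $L+1$. Let
\[
Z_b=f^{-1}(1-b)\cap f_0^{-1}(b).
\]
Then $\rho_b(Z_b)\le L+1$ by the choice of $f$, and $\rho_{1-b}(Z_b)\le\tau_{1-b}(f_0^{-1}(b))\le L+1$. Hence $|Z_b|\le4^{L+1}$. A $b$-triangle in $f^{-1}(1-b)$ has at most $L+1$ points outside $Z_b$, because those points lie in $f_0^{-1}(1-b)$. By Lemma~\ref{lem:tri},
\[
\Ex_f(\HC)\le2\big(4^{L+1}+L+1\big)\le4^{L+2}.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

Given a graph on $[n]$, let $A$ be its adjacency matrix with independent uniform bits on the diagonal. Draw independent uniform maps $\pi_1,\dots,\pi_{n^2}:[n]\to[n]$. Let $\HC$ be the class on $[n]$ given by
\[
h_{j,v}(x)=A(v,\pi_j(x)),\qquad j\in[n^2],\ v\in[n].
\]

\begin{lem}\label{lem:planted}
In the planted case, with probability $1-o(1)$,
\begin{enumerate}
\item[(a)] $\tau_1(Y)\ge n^{1/3}/12$ for every $Y\subseteq[n]$ with $|Y|\ge n/2$, and
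\item[(b)] $\tau_0([n])\le300\log n$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $S$ be the set of clique vertices with diagonal entry $0$. With probability $1-o(1)$, $|S|\ge n^{1/3}/3$. For fixed $Y$ and $j$, each $v\in S$ lies in $\pi_j(Y)$ with probability at least $1-\exp(-1/2)>3/8$. Hence $|S\cap\pi_j(Y)|\ge|S|/4$ with probability at least $1/8$. The probability that some $Y$ has no such $j$ is at most $2^n(7/8)^{n^2}=o(1)$. Given such a $j$, pair $h_{j,v}$ with a point of $Y\cap\pi_j^{-1}(v)$ for each $v\in S\cap\pi_j(Y)$. This is a $1$-star.

(b) Let $t=\lfloor\frac12\log n\rfloor$. With probability $1-o(1)$, the matrix $A$ has the following two properties.
\begin{enumerate}
\item[(i)] Every set $J$ of at most $t$ rows has at most $(3/4)^{|J|}n$ common zeros.
\item[(ii)] There is no $12t\times12t$ zero submatrix.
\end{enumerate}
Planting only removes zeros, so it suffices to check these before planting. For (i) with $J\ne\emptyset$, the number of common zeros outside the columns $J$ is dominated by a binomial variable of mean $\mu=2^{-|J|}n\ge\sqrt n$, and $(3/4)^{|J|}n-|J|\ge1.4\mu$ for large $n$. The Chernoff bound $\exp(-\Omega(\sqrt n))$ outweighs the at most $n^t$ choices of $J$. For (ii), an $a\times a$ submatrix involves at least $a^2/2$ independent bits, and $n^{2a}2^{-a^2/2}=o(1)$ for $a=12t$.

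Fix such an $A$. Let $\ell=\lceil6\log n\rceil$ and $r=24\ell$, and suppose that $\HC$ has a $0$-triangle of length $2r$. Its members with a given index $j$ map under $\pi_j$ to a $0$-triangle for the rows of $A$. By (ii), there are fewer than $24t$ of them. Among the last $r$ hypotheses we can therefore choose $\ell$, with at most $t$ for each $j$. They all vanish on the first $r$ points.

For a fixed choice of $\ell$ such pairs $(j,v)$ and $r$ distinct points, (i) and the independence of the values $\pi_j(x)$ bound the probability of this by $(3/4)^{\ell r}$. A union bound gives
\[
n^{3\ell+r}(3/4)^{\ell r}\le\big(n^2(3/4)^\ell\big)^r=o(1).
\]
So $\tau_0([n])<48\ell\le300\log n$ for large $n$, with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, hardness]
Let $c=1/1200$, and suppose that the algorithm exists. Given a graph, build $\HC$, draw a uniform bit $\sigma$, and run the algorithm on the matrix $(h_{j,v}(x)\oplus\sigma)$ to obtain $f$. Accept if the majority value of $f$, with ties broken towards $0$, differs from $\sigma$.

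Without a planted clique, $A\oplus\sigma$ is a uniform symmetric matrix independent of $\sigma$. Then $f$ is independent of $\sigma$, and we accept with probability $1/2$.

With a planted clique, assume the conclusions of Lemma~\ref{lem:planted}. The all-ones representation gives $\Ex(\HC)\le300\log n$ by Lemma~\ref{lem:tri}, and complementing the class does not change $\Ex$. So with probability at least $2/3$, the function $f'=f\oplus\sigma$ satisfies $\Ex_{f'}(\HC)=O(n^{1/4})$. If we reject, then $f'$ vanishes on at least $n/2$ points, so $\Ex_{f'}(\HC)\ge n^{1/3}/12-1$. For large $n$ these two bounds are incompatible. We therefore accept with probability at least $2/3-o(1)$, contradicting the conjecture.
\end{proof}

\end{document}
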